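\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Degree Separation for Polynomial Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial attention replaces the exponential in the attention layer of a large language model by a power of degree $\beta$, which permits faster algorithms on long contexts. Song, Xu and Yin \cite{sxy23} showed that the degree matters. They gave two datasets and a network with one attention layer that tells the datasets apart at high degree and outputs zero on both at low degree. Their proof treats four cases, through twelve lemmas and four auxiliary theorems.

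We derive all four cases from one identity. The score matrix has rank one, so every token receives the same output. After a single event on the random signs is fixed, the largest pre-activation of the network is, up to a small error, an affine function of one attention weight. The proof takes about a page and uses only the tail bound for a sum of fair signs. It applies to the original datasets, weights and threshold, under weaker conditions on the parameters, and it holds for all inputs and degrees at once.
\end{abstract}

\section{Introduction}

The attention layer of a large language model \cite{vsp+17} compares every pair among $n$ tokens, and this quadratic cost limits the length of the context. Kacham, Mirrokni and Zhong \cite{kmz23} reduce the cost by using a power in place of the exponential and then sketching the resulting kernel. We work with the version of their layer studied in \cite{sxy23}.

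\begin{definition}[Polynomial attention]\label{def:att}
Fix $\beta>0$ and $Q,K,V\in\R^{d\times d}$, and let $g$ raise each entry of a matrix or vector to the power $\beta$. On an input $A\in\R^{n\times d}$ whose score matrix $AQK^\top A^\top$ has positive entries, the layer returns
\begin{align*}
\Att(A):=D^{-1}g(AQK^\top A^\top)AV,\qquad D:=\diag\big(g(AQK^\top A^\top)\one_n\big).
\end{align*}
\end{definition}

A higher degree is more expensive to sketch, so one would like to know what it buys. Song, Xu and Yin \cite{sxy23} answered with a pair of datasets that differ in the size of one entry. For each of the two datasets and each of two ranges of $\beta$, they compute the scores entry by entry, bound the normalized weights, bound the output coordinates, and apply a concentration inequality.

\subsection{Main Result}

We give a short, self-contained proof of their main theorem \cite[Theorems 1.3 and 6.5]{sxy23}.

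\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Take the datasets $\D_0,\D_1$ and the random network $F_{\poly}$ of \cite{sxy23}. With high probability, the following holds. In the high-degree range, $F_{\poly}$ is positive on $\D_1$ and zero on $\D_0$. In the low-degree range, it is zero on both.
\end{theorem}

Two observations remove the case analysis.
\begin{itemize}
\item The score matrix has rank one and $g$ is multiplicative, so the query cancels in the normalization. The layer outputs $n$ copies of one weighted average of the input rows. This replaces the Kronecker products and all the entrywise estimates.
\item In that average, the ordinary tokens together contribute essentially the plain mean of the random signs. So concentration is needed once, for an unweighted sum that involves neither the dataset nor the degree.
\end{itemize}
Together they give one estimate, Eq.~\eqref{eq:key}, from which the four cases are read off.

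In \cite{sxy23}, the meaning of ``sufficiently large $\beta$'' is supplied by the supporting lemmas, which bound $\beta$ from above as well as from below. Our ranges contain theirs. We also show that an upper bound is unavoidable at their threshold, and that a different constant threshold removes it.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} defines the network and the data. The proof consists of Sections~\ref{sec:property} and~\ref{sec:main}. Sections~\ref{sec:compare} and~\ref{sec:necessary} compare our conditions with the original ones and explain why they are present.

\section{Related Work}\label{sec:related}

\paragraph{Separations between attention schemes.}
The datasets, the network and the theorem are due to \cite{sxy23}, whose proof is the only earlier one we know. We keep two of its ingredients: Hoeffding's inequality, and the fact that three chosen signs are all positive with probability $1/8$. The equality of the attention rows is implicit in their entrywise formulas, although they carry the two kinds of rows separately. Deng, Song and Zhou \cite{dsz23} gave a separation of the same type between softmax and linear attention.

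\paragraph{Polynomial attention.}
It is noted in \cite[Section 2.1]{kmz23} that normalized polynomial weights are unchanged when the scores are rescaled, and that they interpolate between uniform and argmax weights. Our cancellation of the query is this invariance, applied row by row.

\paragraph{Attention on long contexts.}
For positive scores, the degree acts as an inverse temperature on their logarithms. It is well known that softmax weights with bounded logits disperse as $n$ grows \cite{vpbp24}, and that an inverse temperature of order $\log n$ restores focus \cite{cc22,n25}. Chen, Lin, Polyanskiy and Rigollet \cite{clpr25} locate this transition in a model where each row has one large weight and $n-1$ equal ones. The same mechanism operates here. We use no theorem from these papers.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:prob} records the tail bound. Sections~\ref{sec:functions} and~\ref{sec:data} restate the network and the datasets of \cite[Section 6]{sxy23}.

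\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\one_n$ for the all-ones vector, and $e_i$ for a standard basis vector. The $i$-th row of a matrix $A$, viewed as a column vector, is $A_{i,*}$. Logarithms are natural unless a base is shown. Throughout, $k:=d-2$ is a positive divisor of $n$. For $\sigma\in\{-1,+1\}^d$, the mean of the middle coordinates is $\overline{\sigma}:=(\sigma_2+\dots+\sigma_{d-1})/k$.

\subsection{Probability Tools}\label{sec:prob}

\begin{fact}[Hoeffding bound for fair signs \cite{h63}]\label{fac:hoeffding}
If $\sigma$ is uniform on $\{-1,+1\}^d$ and $\epsilon>0$, then $\Pr[|\overline{\sigma}|\geq\epsilon]\leq 2e^{-k\epsilon^2/2}$.
\end{fact}

Indeed, $\E[e^{\pm k\epsilon\overline{\sigma}}]=(\cosh\epsilon)^k\leq e^{k\epsilon^2/2}$, and Markov's inequality gives the claim.

\subsection{Definition of the Network}\label{sec:functions}

\begin{definition}[{\cite[Definitions 6.2 and 6.4]{sxy23}}]\label{def:F}
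Take $QK^\top=\one_d\one_d^\top$ and $V=I_d$. Let $y_1,\dots,y_m$ be independent and uniform on $\{-1,+1\}^d$, and write $y=(y_1,\dots,y_m)$. With $\phi_\tau(u):=\max\{u-\tau,0\}$ and $\phi:=\phi_0$, put
\begin{align*}
F_{\poly}(A):=\phi\Big(\sum_{i=1}^n\sum_{l=1}^m\phi_\tau\big(\langle\Att(A)_{i,*},y_l\rangle\big)\Big).
\end{align*}
\end{definition}

In \cite{sxy23}, the row $\Att(A)_{i,*}$ is called $c_{\poly}(\mathsf{A},x)_i$, and an input is a triple of equal matrices, of which we keep one.\footnote{Their Definition 6.4 gives $y_l$ length $n$, but the inner product and their lemmas require length $d$. Their Lemma 6.18 lists $QK^\top=I_d$, but it computes with the all-ones matrix, as do the other cases.}

\subsection{Definition of the Datasets}\label{sec:data}

\begin{definition}[{\cite[Definition 6.1]{sxy23}}]\label{def:data}
Fix $a_0\in(0,0.1)$, $a_1\geq0.7$, and $b,c\geq0.1$ with $b+c=1$. For $i\in[n]$ let $h(i):=2+((i-1)\bmod k)$, so that $h$ takes each value in $\{2,\dots,d-1\}$ exactly $n/k$ times. For $a>0$ and $j\in[n]$, let $A(a,j)\in\R^{n\times d}$ have rows
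\begin{align*}
A_{j,*}=ae_1+be_{h(j)}+ce_d,\qquad A_{i,*}=be_{h(i)}+ce_d\quad(i\neq j).
\end{align*}
The datasets are $\D_0:=\{A(a_0,j):j\in[n]\}$ and $\D_1:=\{A(a_1,j):j\in[n]\}$.
\end{definition}

\section{Properties of the Dataset and the Signs}\label{sec:property}

Section~\ref{sec:output} computes the attention output and involves no randomness. Section~\ref{sec:signs} treats the signs and involves no data.

\subsection{The Attention Output}\label{sec:output}

\begin{lemma}\label{lem:output}
Suppose that
\begin{itemize}
\item $A=A(a,j)$, with the weights of Definition~\ref{def:F};
\item $r:=(1+a)^\beta$ and $p:=r/(r+n-1)$.
\end{itemize}
Then all rows of $\Att(A)$ equal one vector $z$, and every $\sigma\in\{-1,+1\}^d$ satisfies
\begin{align}\label{eq:identity}
\langle z,\sigma\rangle=c\sigma_d+p\,(a\sigma_1+b\sigma_{h(j)})+b\cdot\frac{n\overline{\sigma}-\sigma_{h(j)}}{r+n-1}.
\end{align}
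\end{lemma}

\begin{proof}
The row sums of $A$ form the vector $s:=A\one_d=\one_n+ae_j$. The score matrix is $ss^\top$, and $g(ss^\top)=g(s)g(s)^\top$. Every row of this matrix is a positive multiple of $g(s)$, which has $r$ in position $j$ and $1$ elsewhere. After normalization, every row of $\Att(A)$ therefore equals
\begin{align}\label{eq:z}
z=\frac{rA_{j,*}+\sum_{i\neq j}A_{i,*}}{r+n-1}.
\end{align}
Take the inner product with $\sigma$ and use $\sum_{i=1}^n\sigma_{h(i)}=n\overline{\sigma}$.
\end{proof}

\subsection{The Random Signs}\label{sec:signs}

\begin{lemma}\label{lem:signs}
Suppose that $k\geq800m$. Then, with probability at least $1-d(7/8)^m$, both of the following hold.
\begin{itemize}
\item {\bf Part 1.} $|\overline{y_l}|\leq1/20$ for every $l\in[m]$.
\item {\bf Part 2.} For every $q\in\{2,\dots,d-1\}$, some $y_l$ has $+1$ in coordinates $1$, $q$ and $d$.
\end{itemize}
\end{lemma}

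\begin{proof}
By Fact~\ref{fac:hoeffding} and a union bound over $l$, Part 1 fails with probability at most $2me^{-m}\leq(2/e)^m\leq(7/8)^m$. For each of the $d-2$ values of $q$, Part 2 fails with probability $(7/8)^m$. Adding these bounds proves the lemma.
\end{proof}

\section{Binary Classification}\label{sec:classification}

Section~\ref{sec:main} completes the proof. The two subsections after it concern the statement of the theorem and are not used in its proof.

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $\delta\in(0,0.1)$ and $\kappa\geq1$, and suppose that
\begin{itemize}
\item $\tau=c+0.1$;
\item $m\geq8(\kappa+2)\log(n/\delta)$;
\item $d-2\geq800m$.
\end{itemize}
Then, with probability at least $1-\delta/n^\kappa$ over $y$, the following hold for all $\beta>0$ at once.
\begin{itemize}
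\item {\bf Part 1 (high degree).} If $(1+a_1)^\beta\geq n$ and $(1+a_0)^{\beta+1}\leq n/20$, then $F_{\poly}>0$ on all of $\D_1$ and $F_{\poly}=0$ on all of $\D_0$.
\item {\bf Part 2 (low degree).} If $(1+a_1)^{\beta+1}\leq n/20$, then $F_{\poly}=0$ on all of $\D_0\cup\D_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $n\geq d-2\geq800$. The event of Lemma~\ref{lem:signs} fails with probability at most $n^2e^{-m/8}\leq\delta/n^\kappa$. Fix $y$ in this event. Let $A=A(a,j)$, take $r,p,z$ from Lemma~\ref{lem:output}, and put $M:=\max_{l}\langle z,y_l\rangle$. By Definition~\ref{def:F}, $F_{\poly}(A)$ is positive if $M>\tau$ and zero otherwise.

Apply Eq.~\eqref{eq:identity} with $\sigma=y_l$. The first two terms sum to at most $c+(a+b)p$, with equality for some $l$ by Part 2 of Lemma~\ref{lem:signs}. By Part 1 of that lemma, together with $r\geq1$ and $b\leq0.9$, the last term has absolute value at most $0.9\,(1/20+1/n)<0.05$. Hence
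\begin{align}\label{eq:key}
\big|M-c-(a+b)p\big|<0.05.
\end{align}
This has two consequences.
\begin{itemize}
\item If $(1+a)^{\beta+1}\leq n/20$, then $(a+b)p\leq(1+a)r/n\leq0.05$. So $M<\tau$ and $F_{\poly}(A)=0$.
\item If $a\geq0.7$ and $(1+a)^\beta\geq n$, then $p\geq1/2$ and $(a+b)p\geq0.4$. So $M>\tau$ and $F_{\poly}(A)>0$.
\end{itemize}
For the high-degree claim, use the first with $a=a_0$ and the second with $a=a_1$. For the low-degree claim, use the first with both $a_1$ and $a_0<a_1$.
\end{proof}

The high-degree range is never empty: it contains $[2\log n,5\log n]$, because $1.7^2>e$, $1.1^5<\sqrt{e}$, and $1.1\sqrt n\leq n/20$ for $n\geq800$.

\subsection{Comparison With the Original Conditions}\label{sec:compare}

Theorem 6.5 of \cite{sxy23} lists $\tau=c+0.1$ and $m=O(\log(n/\delta))$. It inherits its other conditions, and its success probability $1-\delta/\poly(n)$, from the results it combines. We check that Theorem~\ref{thm:formal} covers all of them. The numbers in this list refer to \cite{sxy23}.

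\begin{itemize}
\item {\bf Width and probability.} For any fixed polynomial $n^\kappa$, we may take $m=\lceil8(\kappa+2)\log(n/\delta)\rceil$, which is $O(\log(n/\delta))$.
\item {\bf Dimension.} Theorems 6.9, 6.13, 6.17 and 6.21 each require at least $d=\omega(n^{0.02})$, and the lemmas behind them absorb the factor $\sqrt{\log(n/\delta)}$ into $n^{0.01}$. In that regime $m=o(d)$, so $d-2\geq800m$ for large $n$.
\item {\bf High degree.} Lemma 6.6 assumes $(1+a_1)^\beta\geq n$, and Lemma 6.10 assumes $(1+a_0)^\beta\leq n^{c_0}$ with $c_0<0.2$. Since $\beta\geq2$ in Definition 1.2, the latter gives $(1+a_0)^{\beta+1}\leq n^{0.3}\leq n/20$.
\item {\bf Low degree.} Lemma 6.14 assumes $(1+a_1)^\beta<n^{c_0}$ with $c_0<0.1$. In the same way, this gives $(1+a_1)^{\beta+1}\leq n/20$.
\end{itemize}

So the original theorem follows in full. The further assumptions $a_1\geq1$, $a_1=O(1)$ and $\beta\geq\log n$ made along the way in \cite{sxy23} are not needed, and the dimension may be logarithmic in $n$ instead of polynomial.

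\subsection{The Role of the Conditions}\label{sec:necessary}

The upper bound on $\beta$ and the lower bound on $d$ do not appear in the wording of \cite[Theorem 6.5]{sxy23}. The next proposition shows that the statement is false without either one. It also gives a separation for all large degrees, with no upper bound, at another threshold.

\begin{proposition}\label{prop:necessary}
In Parts 1 and 3, assume the conditions on $m$ and $d$ in Theorem~\ref{thm:formal}, and let $y$ lie in the event of Lemma~\ref{lem:signs}.
\begin{itemize}
\item {\bf Part 1.} Let $\tau=c+0.1$. With everything else fixed, $F_{\poly}>0$ on $\D_0$ for all large $\beta$.
\item {\bf Part 2.} Let $\tau=c+0.1$. For any $m\geq1$, $d$ and $\beta$, we have $F_{\poly}>0$ on $\D_0$ with probability at least $2^{-d}$. So failure probability $\delta/n^\kappa$ requires $d\geq\log_2(n^\kappa/\delta)$.
\item {\bf Part 3.} Let $\tau=1.1$. On $\D_0$, we have $F_{\poly}=0$ for every $\beta$. On $\D_1$, we have $F_{\poly}>0$ whenever $(1+a_1)^\beta\geq4n$, and $F_{\poly}=0$ whenever $(1+a_1)^{\beta+1}\leq n/20$.
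\end{itemize}
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:z}, the vector $z$ has nonnegative entries and $\langle z,\one_d\rangle=1+ap$.

{\bf Proof of Part 1.} As $\beta\to\infty$, we have $z\to A_{j,*}$. For the vector $y_l$ that Part 2 of Lemma~\ref{lem:signs} provides at $q=h(j)$, we get $\langle z,y_l\rangle\to a_0+b+c>c+0.1$.

{\bf Proof of Part 2.} With probability $2^{-d}$ we have $y_1=\one_d$, and then $\langle z,y_1\rangle>1\geq c+0.1$.

{\bf Proof of Part 3.} On $\D_0$, we have $M\leq1+a_0p<1.1$. On $\D_1$ with $r\geq4n$, we have
\begin{align*}
M>c+0.8(a_1+b)-0.05=0.95-0.2b+0.8a_1>1.1,
\end{align*}
where the first step uses Eq.~\eqref{eq:key} and $p\geq0.8$, the second uses $b+c=1$, and the third uses $b\leq0.9$ and $a_1\geq0.7$. The low-degree claim follows from the proof of Theorem~\ref{thm:formal}, since raising $\tau$ keeps a zero output zero.
\end{proof}

Here, as in \cite{sxy23}, the low-degree statement concerns the specified network. It cannot extend to all choices of readout: $1+ap$ is strictly increasing in $a$, so the readout $y_1=\one_d$ with a threshold tuned to $n$ and $\beta$ separates the datasets at every degree.

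\begin{thebibliography}{VPBP24}

\bibitem[CC22]{cc22}
David Chiang and Peter Cholak.
Overcoming a theoretical limitation of self-attention.
In \emph{ACL}, 2022. arXiv:2202.12172.

\bibitem[CLPR25]{clpr25}
Shi Chen, Zhengjiang Lin, Yury Polyanskiy, and Philippe Rigollet.
Critical attention scaling in long-context transformers.
arXiv:2510.05554, 2025.

\bibitem[DSZ23]{dsz23}
Yichuan Deng, Zhao Song, and Tianyi Zhou.
Superiority of softmax: Unveiling the performance edge over linear attention.
arXiv:2310.11685, 2023.

\bibitem[Hoe63]{h63}
Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[KMZ24]{kmz23}
Praneeth Kacham, Vahab Mirrokni, and Peilin Zhong.
PolySketchFormer: Fast transformers via sketching polynomial kernels.
In \emph{ICML}, 2024. arXiv:2310.01655.

\bibitem[Nak25]{n25}
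Ken M. Nakanishi.
Scalable-softmax is superior for attention.
arXiv:2501.19399, 2025.

\bibitem[SXY23]{sxy23}
Zhao Song, Guangyi Xu, and Junze Yin.
The expressibility of polynomial based attention scheme.
arXiv:2310.20051, 2023.

\bibitem[VPBP24]{vpbp24}
Petar Veli\v{c}kovi\'c, Christos Perivolaropoulos, Federico Barbero, and Razvan Pascanu.
Softmax is not enough (for sharp size generalisation).
arXiv:2410.01104, 2024.

\bibitem[VSP+17]{vsp+17}
Ashish Vaswani, Noam Shazeer, Niki Parmar, Jakob Uszkoreit, Llion Jones, Aidan N. Gomez, {\L}ukasz Kaiser, and Illia Polosukhin.
Attention is all you need.
In \emph{NeurIPS}, 2017.

\end{thebibliography}

\end{document}
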